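# TRANSFER OF TAIL INEQUALITIES FOR MEAN ESTIMATORS TO WIDELY ORTHANT DEPENDENT RANDOM VARIABLES AND ITS APPLICATION TO NON-PARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a tail bound for an estimator of the mean of a real i.i.d. sample, and assume that the bound does not get worse when the centered law decreases in the convex order. We prove that another estimator obeys essentially the same bound for all widely orthant dependent (WOD) samples, identically distributed or not. For any $\eta\in(0,1)$, the deviation is multiplied by $1+\eta$, and the probability is raised to the power $1-\eta$ and multiplied by $C_\eta g(n)$, where $g(n)$ is the dominating coefficient. It is even enough that the bound be compatible with tests between two laws. We use this to find the optimal constant for estimating a mean at level $e^{-L}$, $1\ll L\ll n$, when the $p$th moment, $1<p\le2$, is finite but unknown. Not knowing the moment increases the constant exactly when $p<2$. We apply the results to regression estimators with non-negative local weights.

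**2020 Mathematics Subject Classification:** Primary 60E15; Secondary 62G05, 62G08, 60F15.

**Key words and phrases:** widely orthant dependence, probability inequality, convex order, heavy tails, non-parametric regression.

## 1. INTRODUCTION

In the fixed design model

$$Z_{n,k}=R(t_{n,k})+e_{n,k},\qquad 1\le k\le n, \tag{1.1}$$

the unknown value $R(t)$ is usually estimated by a weighted average

$$R_n(t)=\sum_{k=1}^nP_{n,k}(t)Z_{n,k}. \tag{1.2}$$

Its accuracy depends on how reliably a mean can be recovered from observations that may be dependent and heavy-tailed.

We work with the dependence condition of [20]. Random variables $T_1,\dots,T_n$ are *WOD with dominating coefficient* $g=g(n)\ge1$ if, for all real $s_1,\dots,s_n$,

$$\mathbb P\Big(\bigcap_k\{T_k>s_k\}\Big)\le g\prod_k\mathbb P(T_k>s_k),\qquad \mathbb P\Big(\bigcap_k\{T_k\le s_k\}\Big)\le g\prod_k\mathbb P(T_k\le s_k).$$

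Classical inequalities have been extended to this class one at a time; see [17] for Bernstein's inequality and [21] for moment inequalities. Cherifi, Abdelhak, Benaissa and Mechab [6, Theorem 3.1] sought an exponential bound involving only a moment of order $1<p\le2$. For bounded centered variables they state

$$\mathbb P\Big(\Big|\sum_kT_k\Big|>\epsilon\Big)\le2g\exp\Big\{-c_p\Big(\frac{\epsilon^p}{\sum_k\mathbb E|T_k|^p}\Big)^{1/(p-1)}\Big\}. \tag{1.3}$$

The sum does not satisfy (1.3). Take $n=1$, $\epsilon=1/2$, and let $T_1$ equal $\pm1$ with probability $a/2$ each and $0$ otherwise. The left side is $a$, and the right side is $o(a)$ as $a\to0$. The parameter chosen in the proof in [6] need not satisfy the restriction imposed on it there.

For independent data, the remedy is to replace the sample mean by another statistic. Let $\sigma_p$ be the centered $L^p$ norm and $q=p/(p-1)$. At level $e^{-L}$, the best error has order $\sigma_p(L/n)^{1/q}$ [4, 9]. For $p=2$ and $1\ll L\ll n$, Catoni [5] obtained the optimal constant $\sqrt2$ with known variance, and Lee and Valiant [14] obtained it with unknown variance. Constants under a known moment bound are studied in [2, 19]. For $p<2$ and unknown $\sigma_p$, the results that we know of [4, 8, 13] are optimal only up to a constant factor.

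This leads to two general questions. Which tail bounds can be achieved by some statistic? Which of them survive under wide orthant dependence? We answer both, up to an arbitrarily small relative loss in the deviation and in the exponent, for all bounds that are monotone in the convex order. Such a bound is achievable when no pair of laws rules it out, and it then holds for WOD samples with a factor $C_\eta g$ (Theorems 3.1 and 3.2). The criterion gives the optimal constant for unknown $\sigma_p$ (Theorem 3.3). To our knowledge, the criterion and the constant for $p<2$ are new even for i.i.d. data.

Two-point tests are known to determine the minimax risk of a linear functional over a convex class up to a constant factor [10, 12]. Two-point bounds for individual distributions, again up to constants, appear in [8]. Our criterion needs no convex class, preserves leading constants, and lets both the deviation and its probability depend on the unknown law.

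The proofs borrow several ideas. Reweighting the data comes from empirical likelihood [15] and Hoeffding's test [11]. Comparing a maximal product with an integral over a simplex comes from universal portfolios [3, 7]; see [1] for its use in deviation bounds. That comparison normally costs a power of $n$, which we have to avoid. Intersecting confidence intervals is Lepski's device, used for means in [9].

Section 2 states the lemmas and Section 3 the main inequalities. Sections 4 and 5 treat regression. The proofs are collected in the appendix.

## 2. LEMMAS

Throughout, $T=(T_1,\dots,T_n)$ is integrable and WOD with coefficient $g$. We write $m(\nu)$ for the mean of a law $\nu$, and put

$$\bar\nu=\frac1n\sum_k\mathcal L(T_k),\qquad\mu=m(\bar\nu).$$

We always assume $0<\eta<1$. The constant $C_\eta$ depends only on $\eta$ and may change from line to line. For $L>0$, let

$$\mathcal W(L)=\Big\{w\in(0,\infty)^n:\ \sum_kw_k\le n,\ \ -\sum_k\log w_k\le L\Big\}.$$

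**LEMMA 2.1** (cf. [20]). *If $f:\mathbb R\to[0,\infty)$ is monotone, then*

$$\mathbb E\prod_kf(T_k)\le g\prod_k\mathbb Ef(T_k)\le g\exp\Big\{n\int(f-1)\,d\bar\nu\Big\}.$$

**LEMMA 2.2.** *Let $h_1,\dots,h_J$, $J\ge1$, be non-negative non-decreasing functions with $\int h_j\,d\bar\nu\le1$. Outside an event of probability at most $3g(18/\eta^2)^Je^{-(1-\eta)L}$, there is $w\in\mathcal W(L)$ such that $\sum_kw_kh_j(T_k)\le n$ for all $j$.*

The next lemma is the main step. It imposes infinitely many constraints, at a cost that depends on neither $n$ nor $\bar\nu$.

**LEMMA 2.3.** *Let $\mu+X$ have law $\bar\nu$. Outside an event of probability at most $C_\eta ge^{-(1-\eta)L}$, there is $w\in\mathcal W(L)$ such that*

$$\frac1n\sum_kw_k(T_k-s)_+\le\mathbb E\big(\mu+(1+\eta)X-s\big)_+\quad\text{for all }s\in\mathbb R.$$

For the laws $\rho,\nu$ of integrable variables $Y,X$, write $\rho\preceq\nu$ if

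$$\mathbb E\varphi(Y-\mathbb EY)\le\mathbb E\varphi(X-\mathbb EX)\quad\text{for all convex }\varphi.$$

It suffices to check this for $\varphi(x)=(x-s)_+$, $s\in\mathbb R$ [16, Section 3.A].

**LEMMA 2.4.** *Let $x\in\mathbb R^n$, and let $w^{(1)},w^{(2)}\in(0,\infty)^n$ have sums at most $n$. Let $Y_1,Y_2$ be integrable with means $\mu_1<\mu_2$. Suppose that, for all $s$,*

$$\frac1n\sum_kw^{(1)}_k(x_k-s)_+\le\mathbb E(Y_1-s)_+,\qquad\frac1n\sum_kw^{(2)}_k(s-x_k)_+\le\mathbb E(s-Y_2)_+.$$

*Then there are $y\in\mathbb R^n$ and finitely supported laws $\rho_i\preceq\mathcal L(Y_i)$ with $m(\rho_i)=\mu_i$ such that, as measures,*

$$\rho_i\ge\frac1n\sum_kw^{(i)}_k\delta_{y_k},\qquad i=1,2. \tag{2.1}$$

**LEMMA 2.5.** *Let laws $\rho_1,\rho_2$ satisfy (2.1) with $w^{(i)}\in\mathcal W(L_i)$. If Borel sets $A_1,A_2$ cover $\mathbb R^n$, then for at least one $i$,*

$$\rho_i^n(A_i)\ge c_\eta e^{-(1+\eta)L_i},\qquad c_\eta=\tfrac14e^{-64/\eta^2}.$$

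The last lemma identifies the optimal constant. For $0<u<1$ and $1<p\le2$, put

$$c(u)=\frac{1-u}{\log(1/u)},\qquad\chi(u)=1-c(u)+c(u)\log c(u),$$

$$K_p=\sup_{0<u<1}\frac{1-u}{(1+u^{1/p})\,\chi(u)^{1/q}},\qquad K_p^0=p^{1/2}(2-p)^{1/p-1/2}, \tag{2.2}$$

with $0^0=1$. For $a,b\ge0$ and $\alpha,\gamma\in(0,1)$, let

$$H_\alpha(a,b)=\alpha a+(1-\alpha)b-a^\alpha b^{1-\alpha},\qquad N_\gamma(a,b)=\gamma^{1-p}a+(1-\gamma)^{1-p}b.$$

**LEMMA 2.6.** *For every $\gamma\in(0,1)$ there is $\alpha\in(0,1)$ such that*

$$|a-b|\le K_p\,N_\gamma(a,b)^{1/p}H_\alpha(a,b)^{1/q}\quad\text{for all }a,b\ge0. \tag{2.3}$$

*For $\alpha=\gamma=1/2$, this holds with $K_p^0$ in place of $K_p$. Moreover, $K_2=K_2^0=\sqrt2$, and $K_p^0<K_p<\infty$ for $1<p<2$.*

## 3. PROBABILITY INEQUALITIES FOR WIDELY ORTHANT DEPENDENT RANDOM VARIABLES

Fix $n$. A *tail bound* is a function $\beta(\nu,\epsilon)\in[0,1]$ of an integrable law $\nu$ on $\mathbb R$ and a number $\epsilon\ge0$. We call it *monotone* if

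$$\beta(\rho,\epsilon)\le\beta(\nu,\epsilon)\quad\text{whenever }\rho\preceq\nu.$$

This covers every bound that is a non-decreasing function of central absolute moments of orders at least one, centered Orlicz norms, the centered Laplace transform, or the length of the range. Statements for one confidence level, or under a known moment bound, are included by setting $\beta=1$ where nothing is claimed.

We say that $\beta$ satisfies the *two-point condition* if the following holds. For all finitely supported laws $\rho_1,\rho_2$ and all $\epsilon_1,\epsilon_2\ge0$ with $m(\rho_2)-m(\rho_1)>\epsilon_1+\epsilon_2$, there is a Borel set $A\subset\mathbb R^n$ such that

$$\rho_1^n(A)\le\beta(\rho_1,\epsilon_1),\qquad\rho_2^n(A^c)\le\beta(\rho_2,\epsilon_2). \tag{3.1}$$

The set $A$ may depend on the two laws and the two deviations.

A function $M:\mathbb R^n\to\mathbb R$ is a *location statistic* if it is symmetric, is non-decreasing in each coordinate, and satisfies $M(x_1+a,\dots,x_n+a)=M(x)+a$. It is then Lipschitz in the maximum norm, hence measurable.

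**THEOREM 3.1.** *Let $\beta$ be a monotone tail bound satisfying the two-point condition, and let $0<\eta<1$. There is a location statistic $M$, depending only on $n$, $\beta$ and $\eta$, such that for every integrable WOD vector $T$ and every $\epsilon\ge0$,*

$$\mathbb P\big(|M(T)-\mu|>(1+\eta)\epsilon\big)\le C_\eta\,g\,\beta(\bar\nu,\epsilon)^{1-\eta}. \tag{3.2}$$

*The constant $C_\eta$ does not depend on $n$, $\beta$ or the law of $T$.*

The two-point condition is also necessary for achieving $\beta$, which gives the transfer principle.

**THEOREM 3.2.** *Let $\beta$ be a monotone tail bound. Suppose that some Borel function $\hat\mu$ satisfies*

$$\nu^n\big(|\hat\mu-m(\nu)|>\epsilon\big)\le\beta(\nu,\epsilon)$$

*for all finitely supported $\nu$ and all $\epsilon\ge0$. Then $\beta$ satisfies the two-point condition, and so the conclusion of Theorem 3.1 holds.*

**REMARK 3.1.** Without monotonicity, both theorems fail, already for $g=e$. An example is given in Section 7.8.

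We now return to (1.3). For $p=2$, no estimator of the mean satisfies a bound of that form at all levels without information on the variance [9, Theorem 3.2]. We therefore fix the level and leave the moment unknown. Write $\sigma_p(\nu)=(\int|x-m(\nu)|^p\,d\nu)^{1/p}$.

**THEOREM 3.3.** *Let $1<p\le2$, and let $K_p$, $K_p^0$ be given by (2.2).*

(a) *For every $K>K_p$ there is $L_0=L_0(p,K)$ with the following property. If $L_0\le L\le n/L_0$, then some location statistic $M$, depending only on $n,L,p,K$, satisfies*

$$\mathbb P\big(|M(T)-\mu|>K\sigma_p(\bar\nu)(L/n)^{1/q}\big)\le ge^{-L} \tag{3.3}$$

*for every WOD vector $T$ with finite $p$th moments.*

(b) *For every $0<K<K_p$ there is $L_0$ such that, if $L_0\le L\le n/L_0$, then every Borel statistic violates (3.3), with $g=1$, for some i.i.d. Bernoulli sample.*

(c) *If the statistic may depend on a known bound $\sigma\ge\sigma_p(\bar\nu)$, then (a) holds for every $K>K_p^0$, with $\sigma$ in place of $\sigma_p(\bar\nu)$ in (3.3).*

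For $p=2$, part (a) extends the theorem of Lee and Valiant to WOD variables with different laws. For every $p<2$, parts (b) and (c) show that an unknown scale has a price. For instance, taking $u=0.02$ in (2.2) gives $K_{3/2}>1.235$, whereas $K^0_{3/2}<1.092$. The same accuracy thus requires over 44% more observations. Part (c) is included only for this comparison; for independent data see [2, 5, 19].

**REMARK 3.2.** One can instead fix a moment bound $\sigma>0$ and treat all deviations at once. Theorem 3.1 applies to

$$\beta(\nu,\epsilon)=\exp\Big\{-n\Big(\frac{\epsilon}{K_p^0(2\sigma+\epsilon)}\Big)^q\Big\}\quad\text{if }\sigma_p(\nu)\le\sigma,$$

with $\beta=1$ otherwise. For $\epsilon\le\sigma$, the exponent has the form sought in (1.3).

## 4. CONVERGENCE OF A NON-PARAMETRIC REGRESSION ESTIMATOR

Consider (1.1) with $1<p\le2$. Assume that each row of errors is WOD with coefficient $g(n)$, that $\mathbb Ee_{n,k}=0$, and that $\mathbb E|e_{n,k}|^p\le\sigma^p$ for an unknown $\sigma\in(0,\infty)$. No relation between different rows is required. Fix $t$ and levels $L_n$, and impose the following conditions on the deterministic weights.

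- **(A1)** $P_{n,k}(t)\ge0$ and $\sum_kP_{n,k}(t)=1$.
- **(A2)** $\omega_n:=\max\{|R(t_{n,k})-R(t)|:P_{n,k}(t)>0\}\to0$.
- **(A3)** $L_n\to\infty$ and $v_n:=L_n^{1/q}\big(\sum_kP_{n,k}(t)^p\big)^{1/p}\to0$.

By Hölder's inequality, $L_n/n\le v_n^q\to0$. Fix $K>K'>K_p$. For large $n$, let $M_n$ be the statistic of Theorem 3.3(a) for $L_n$ and $K'$, and define

$$\hat R_n(t)=\sup\Big\{a\in\mathbb R:\ M_n\big((nP_{n,k}(t)(Z_{n,k}-a))_{k\le n}\big)\ge0\Big\}. \tag{4.1}$$

With the arithmetic mean in place of $M_n$, this is the estimator (1.2).

**THEOREM 4.1.** *Under these assumptions, for all large $n$,*

$$\mathbb P\big(|\hat R_n(t)-\mathbb ER_n(t)|>K\sigma v_n\big)\le2g(n)e^{-L_n}.$$

*If also $\sum_ng(n)e^{-L_n}<\infty$, then almost surely $|\hat R_n(t)-R(t)|\le\omega_n+K\sigma v_n$ for all large $n$.*

## 5. APPLICATION TO THE NEAREST NEIGHBOR ESTIMATOR

Let $t_{n,k}=k/n$ and $t\in[0,1]$. Give weight $1/\theta_n$ to each of the $\theta_n$ design points nearest to $t$, breaking ties by index. Take $L_n=\log(n^2g(n))$. This choice requires a known dominating coefficient, but not $\sigma$.

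**THEOREM 5.1.** *Let the errors be as in Section 4, and let $R$ be Lipschitz near $t$. If $\theta_n/n\to0$ and $L_n/\theta_n\to0$, then*

$$\hat R_n(t)-R(t)=\mathcal O\big(\theta_n/n+(L_n/\theta_n)^{1/q}\big)\quad\text{almost surely.}$$

*In particular, $\theta_n=\lceil n^{1/2}\rceil$ gives strong consistency if $\log g(n)=o(n^{1/2})$. If $\log g(n)=o(n)$, then $\theta_n=\lceil n(L_n/n)^{1/(q+1)}\rceil$ gives the rate $(L_n/n)^{(p-1)/(2p-1)}$.*

**REMARK 5.1.** For $p<2$, the linear estimator with $\theta_n=\lceil n^{1/2}\rceil$ need not be strongly consistent, contrary to [6, Theorem 5.1]. Take $R=0$, $t=1$, and i.i.d. symmetric errors $e_{n,k}=e_k$ with $\mathbb E|e_1|^p<\infty$ and $\mathbb Ee_1^2=\infty$. By symmetry,

$$\mathbb P\big(|R_n(1)|>1\mid e_1,\dots,e_{n-1}\big)\ge\tfrac12\mathbb P(|e_1|>\theta_n).$$

The right side is not summable. By the conditional Borel–Cantelli lemma, almost surely $|R_n(1)|>1$ infinitely often.

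## 6. CONCLUSION

For real means and monotone tail bounds, finding an inequality under wide orthant dependence reduces to testing two i.i.d. laws, up to the losses in (3.2). This reduction gives the optimal constant $K_p$ for an unknown $p$th moment, $1<p\le2$, and strongly consistent regression estimators under the conditions of Section 4. We have not optimized $C_\eta$, and we do not claim that $M$ can be computed efficiently for a general $\beta$.

## 7. APPENDIX

**7.1. Proof of Lemma 2.1.** Write $f(T_k)=\int_0^\infty\mathbb I(f(T_k)>y_k)\,dy_k$. The sets $\{f>y\}$ are half-lines pointing in the same direction, possibly empty or equal to $\mathbb R$. By taking limits, the WOD inequalities hold for all such sets. Integration gives the first inequality, and $z\le e^{z-1}$ gives the second. ∎

**7.2. Proof of Lemma 2.2.** After adding constants, assume $\int h_j\,d\bar\nu=1$. On the simplex $D=\{\lambda\in[0,\infty)^J:\sum_j\lambda_j\le1\}$, define

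$$f_\lambda=1+\sum_j\lambda_j(h_j-1)\ge0,\qquad\Lambda(\lambda)=\sum_k\log f_\lambda(T_k).$$

The concave function $\Lambda$ attains its maximum $\Lambda^*\ge0$ at some $\lambda^*$. Put $w_k=1/f_{\lambda^*}(T_k)$. Differentiating from $\lambda^*$ towards the vertices of $D$ gives $\sum_kw_k\le n$ and $\sum_kw_kh_j(T_k)\le n$. Since $-\sum_k\log w_k=\Lambda^*$, it remains to bound $\mathbb P(\Lambda^*>L)$.

Put $\kappa=\eta/3$ and

$$\Psi(\lambda)=n\int(\sqrt{f_\lambda}-1)^2\,d\bar\nu=2n\Big(1-\int\sqrt{f_\lambda}\,d\bar\nu\Big),\qquad B=\{\lambda\in D:\Psi(\lambda)\le J\}.$$

The function $\Psi$ is bounded and convex, and $\Psi(0)=0$. Hence $B$ has volume $|B|>0$, and $\{\Psi\le rJ\}\subset rB$ for $r\ge1$. It follows that

$$\int_De^{-\kappa\Psi}\,d\lambda\le|B|\int_0^\infty e^{-y}\max\{1,y/(\kappa J)\}^J\,dy\le2\kappa^{-J}|B|.$$

For $y\ge0$ we have

$$y^{1-\kappa}\le(1-2\kappa)y+2\kappa\sqrt y,\qquad\frac2{1+y}\le1-\frac{y-1}2+(\sqrt y-1)^2.$$

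Thus Lemma 2.1 gives $\mathbb Ee^{(1-\kappa)\Lambda(\lambda)}\le ge^{-\kappa\Psi(\lambda)}$ and $\mathbb Ee^{-\Lambda(\lambda/2)}\le ge^{\Psi(\lambda)}$. The variables

$$U_1=\frac1{|B|}\int_De^{(1-\kappa)\Lambda(\lambda)}\,d\lambda,\qquad U_2=\frac1{|B|}\int_Be^{-\Lambda(\lambda/2)}\,d\lambda$$

therefore satisfy $\mathbb EU_1\le2g\kappa^{-J}$ and $\mathbb EU_2\le ge^J$.

Restrict the integral in $U_1$ to the points $(1-\kappa)\lambda^*+\kappa\lambda/2$ with $\lambda\in B$. Concavity of $\Lambda$ and Jensen's inequality yield

$$U_1\ge(\kappa/2)^Je^{(1-\kappa)^2\Lambda^*}U_2^{-\kappa(1-\kappa)}.$$

If $\Lambda^*>L$, then either $U_2>e^L$ or $U_1\ge(\kappa/2)^Je^{(1-3\kappa)L}$. By Markov's inequality,

$$\mathbb P(\Lambda^*>L)\le ge^{J-L}+2g(2/\kappa^2)^Je^{-(1-\eta)L}\le3g(18/\eta^2)^Je^{-(1-\eta)L}.\qquad∎$$

**7.3. Proof of Lemma 2.3.** Assume $\mu=0$. By enlarging $C_\eta$, we may assume that $L$ exceeds a threshold depending only on $\eta$. Put $\tau=e^{\sqrt L}$, $F(s)=\mathbb P(X\le s)$, $V(s)=\mathbb P(X\ge s)$, and

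$$\pi(s)=\mathbb E(X-s)_+,\qquad\pi_w(s)=\frac1n\sum_kw_k(T_k-s)_+.$$

Then $\pi(s)=\int_s^\infty(1-F)$ and $\pi(s)+s=\mathbb E(s-X)_+=\int_{-\infty}^sF$. It suffices to find $w\in\mathcal W(L)$ such that, for all $s$,

$$\pi_w(s)\le(1+\eta)\pi(s),\qquad\pi_w(s)+s\le(1+\eta)(\pi(s)+s). \tag{7.1}$$

Indeed, for $s\ge0$ the first right side is at most $\mathbb E((1+\eta)X-s)_+$. For $s\le0$ the second is at most $\mathbb E(s-(1+\eta)X)_+=\mathbb E((1+\eta)X-s)_++s$.

*Step 1: the knots.* For $i\in\mathbb Z$, set

$$u_i=\frac{(1+\eta)^i}{1+(1+\eta)^i},\qquad s_i=\inf\{s:F(s)\ge u_i\},\qquad n_i=n\min(u_i,1-u_i).$$

Both $u_{i+1}/u_i$ and $(1-u_i)/(1-u_{i+1})$ are at most $1+\eta$. Call $i$ *active* if $1/(2\tau)\le n_i\le\tau$. The active indices form a non-empty set $\{i_0\le|i|\le i_1\}$, with $i_0\ge0$, of size at most $C_\eta\sqrt L$. Also $n_{i_1}<1/\tau$, and $n_{i_0}>\tau/2$ if $i_0>0$.

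The half-line $Z=(s_{i_1},\infty)$ satisfies $n\bar\nu(Z)<1/\tau$. Define the non-decreasing function

$$h_*(x)=\frac{\min\{1/V(x),ne^L\}}{L+1}\,\mathbb I(x\in Z).$$

Since $\mathbb P(V(X)\le v)\le v$ and $V\le1/n$ on $Z$, we have

$$\int h_*\,d\bar\nu\le\frac1{L+1}\int_0^{1/n}\min\{1/v,ne^L\}\,dv=1.$$

*Step 2: the good event.* Let $N(A)=\#\{k:T_k\in A\}$. Outside an event of probability at most $6ge^{-(1-\eta)L}$, the following hold.

1. There is $w\in\mathcal W((1-\eta/3)L)$ with $\sum_kw_kh_*(T_k)\le n$ and $\pi_w(s_i)\le\pi(s_i)$ for all active $i$.
2. $N(Z)\le\sqrt L$, and $V(T_k)\ge e^{-L}/n$ for all $k$.
3. $N(A)\le(1+3\eta/4)\,n\bar\nu(A)$ for every half-line $A$ with $n\bar\nu(A)\ge\tau/2$.

For item 1, apply Lemma 2.2 with $\eta/3$ and $(1-\eta/3)L$ to $h_*$ and the functions $(x-s_i)_+/\pi(s_i)$. If $\pi(s_i)=0$, the corresponding constraint holds almost surely and is omitted. Since $J\le C_\eta\sqrt L$, the failure probability is at most $ge^{-(1-\eta)L}$ for large $L$.

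For item 2, Lemma 2.1 gives $\mathbb E\tau^{N(Z)}\le eg$, so $\mathbb P(N(Z)>\sqrt L)\le ge^{1-L}$. The second assertion fails with probability at most $e^{-L}$, by a union bound.

For item 3, put $\kappa=\eta/4$ and $a_j=(1+\kappa)^j\tau/2$, $j\ge0$. For each direction and each $j$, let $A_j$ be the union of the half-lines with $a_j\le n\bar\nu(A)<a_{j+1}$. Its indicator is monotone and $n\bar\nu(A_j)\le a_{j+1}$. Lemma 2.1 and Chernoff's bound give

$$\mathbb P\big(N(A_j)>(1+\kappa)a_{j+1}\big)\le ge^{-\kappa^2a_{j+1}/3}.$$

For large $L$ these probabilities sum to at most $ge^{-L}$. Since $(1+\kappa)^2\le1+3\kappa$, item 3 follows.

*Step 3: the interval $[s_{-i_1},s_{i_1}]$.* Suppose that an absolutely continuous function $\psi$ on $[a,b]$ is at most $\pi$ at both endpoints, and that $\psi'=G-1$ almost everywhere, where

$$G\le(1+\eta)F,\qquad1-G\le(1+\eta)(1-F). \tag{7.2}$$

Integrating from $b$ and from $a$, respectively, shows that $\psi$ satisfies the two inequalities (7.1) on $[a,b]$.

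If $i$ and $i+1$ are active and $s_i<s_{i+1}$, then $u_i\le F<u_{i+1}$ on $(s_i,s_{i+1})$. The chord of $\pi$ over this interval has a constant $G\in[u_i,u_{i+1}]$, so (7.2) holds for it. The convex function $\pi_w$ lies below the chord, and hence satisfies (7.1) there.

It remains to treat $(s_{-i_0},s_{i_0})$ when $i_0>0$. There both $nF$ and $n(1-F)$ exceed $\tau/2$. Take $\psi=\pi_w$, so that $n(1-G(s))=\sum_{T_k>s}w_k$. Since $(\sqrt z-1)^2\le z-1-\log z$,

$$\sum_k(\sqrt{w_k}-1)^2+\Big(n-\sum_kw_k\Big)\le-\sum_k\log w_k\le L.$$

By the triangle inequality in $\ell^2$,

$$n(1-G(s))\le\big(\sqrt{N((s,\infty))}+\sqrt L\big)^2,\qquad nG(s)\le\big(\sqrt{N((-\infty,s])}+\sqrt L\big)^2+L.$$

As $L/\tau\to0$, item 3 gives (7.2) for large $L$.

*Step 4: the two ends.* Divide $w_k$ by $L+1$ whenever $T_k\in Z$, and then multiply all weights by $1-1/(n\tau)$. Call the result $w'$. For large $L$,

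$$-\sum_k\log w_k'\le(1-\eta/3)L+\sqrt L\log(L+1)+1\le L.$$

So $w'\in\mathcal W(L)$. Since $\pi_{w'}\le\pi_w$, the bounds already proved remain valid.

Let $x\in Z$. If some $T_k\ge x$, then $V(x)\ge e^{-L}/n$, and $h_*(T_k)\ge1/((L+1)V(x))$ for each such $k$. Hence item 1 gives $n^{-1}\sum_{T_k\ge x}w_k'\le V(x)$. Integrating, we obtain $\pi_{w'}\le\pi$ on $[s_{i_1},\infty)$.

To the left of $s_{-i_1}$ we have $1-F\ge1-1/(n\tau)\ge n^{-1}\sum_kw_k'$. Thus $\pi$ grows at least as fast as $\pi_{w'}$ when we move left from $s_{-i_1}$, and $\pi_{w'}\le\pi$ there too. This proves (7.1) for $w'$. ∎

**7.4. Proof of Lemma 2.4.** For $a\le\mu_1$ and $b\ge\mu_2$, let $y_k=\min\{\max\{x_k,a\},b\}$. Complete the right side of (2.1) to a probability law $\rho_i$, placing the missing mass at $a$ for $i=1$ and at $b$ for $i=2$. The two means are continuous in $(a,b)$, and

$$a\le m(\rho_1)\le a+\frac1n\sum_kw_k^{(1)}(x_k-a)_+\le\mathbb E\max(Y_1,a).$$

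For $a\le\min_kx_k$, the third expression is affine in $a$ with non-negative slope. The fourth tends to $\mu_1$ as $a\to-\infty$. Hence, whatever $b$ is, $m(\rho_1)\le\mu_1$ for sufficiently negative $a$, while $m(\rho_1)\ge\mu_1$ for $a=\mu_1$. Symmetrically, $m(\rho_2)\le\mu_2$ for $b=\mu_2$, and $m(\rho_2)\ge\mu_2$ for large $b$, whatever $a$ is.

By the Poincaré–Miranda theorem (the intermediate value theorem on a rectangle), some $(a,b)$ gives $m(\rho_i)=\mu_i$ for both $i$.

For $s\ge a$ we have $(y_k-s)_+\le(x_k-s)_+$, so $\int(z-s)_+\,d\rho_1(z)\le\mathbb E(Y_1-s)_+$. For $s<a$ the integral equals $\mu_1-s$, and the same bound holds. Thus $\rho_1\preceq\mathcal L(Y_1)$. The argument for $\rho_2$ is symmetric. ∎

**7.5. Proof of Lemma 2.5.** Put $\kappa=\eta^2/8$, $\ell_i=L_i+2/\kappa$ and $a_{ik}=-\log w_k^{(i)}$. The function $\phi(a)=e^{-a}-1+a\ge0$ satisfies

$$\sum_k\phi(a_{ik})\le\ell_i,\qquad a^2\le(2+a_+)\phi(a).$$

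Let $B$ be the set of $k$ such that $a_{ik}>\kappa\ell_i$ for some $i$. Since $\kappa\ell_i\ge2$, such an entry has $\phi(a_{ik})\ge\kappa\ell_i/2$. Therefore

$$b:=\#B\le4/\kappa,\qquad\sum_{k\notin B}a_{ik}^2\le2\kappa\ell_i^2.$$

Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. Let $E$ be the event that each element of $B$ is drawn exactly once. Since $(j/(j+1))^j\ge1/e$,

$$\mathbb P(E)=\frac{n!}{n^n}\cdot\frac{(n-b)^{n-b}}{(n-b)!}\ge e^{-b}.$$

Given $E$, the other $n-b$ draws are independent and uniform outside $B$. So $S_i=\sum_ja_{iI_j}$ has conditional mean $\sum_ka_{ik}\le\ell_i$ and conditional variance at most $2\kappa\ell_i^2$. Chebyshev's inequality gives $\mathbb P(S_i>(1+\eta)\ell_i\mid E)\le1/4$.

Thus both inequalities $S_i\le(1+\eta)\ell_i$ hold on an event of probability at least $\frac12e^{-4/\kappa}$. For some $i$, the vector $(y_{I_1},\dots,y_{I_n})$ lies in $A_i$ on at least half of this event. By (2.1),

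$$\rho_i^n(A_i)\ge\mathbb E\big[e^{-S_i}\,\mathbb I((y_{I_1},\dots,y_{I_n})\in A_i)\big]\ge\tfrac14e^{-4/\kappa}e^{-(1+\eta)\ell_i}\ge c_\eta e^{-(1+\eta)L_i}.\qquad∎$$

**7.6. Proof of Lemma 2.6.** By symmetry, assume $\gamma\ge1/2$. By homogeneity and continuity, it suffices to consider $(a,b)=(1,u)$ and $(u,1)$ with $0<u<1$. Write $H_\alpha=H_\alpha(1,u)$ and $N_\gamma=N_\gamma(1,u)$.

The function $\alpha\mapsto H_\alpha$ is positive and concave. Its maximum is $\chi(u)$, attained at the point $\alpha^*$ with $u^{1-\alpha^*}=c(u)$. Since $\sqrt u<c(u)<1$, we have $1/2<\alpha^*<1$. The bound $\chi(u)\ge H_{1/2}=(1-\sqrt u)^2/2$ gives $K_p<\infty$ and $K_2\le\sqrt2$. By convexity, $(1+u^{1/p})^p\le N_{\gamma'}$ for every $\gamma'\in(0,1)$. Hence

$$(1-u)^p\le K_p^p\,N_{\gamma'}H_{\alpha^*}^{p-1}\quad\text{for every }\gamma'\in(0,1). \tag{7.3}$$

*Step 1: two monotonicity properties.* Taylor's formula gives

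$$G(\alpha):=\frac{H_\alpha}{\alpha(1-\alpha)}=\int_0^{\log(1/u)}(1-ue^v)e^{-(1-\alpha)v}\,dv.$$

So $G'/G$ is the mean of $v$ under the density proportional to the integrand. The logarithmic derivative of this density is below $-r$, where $r=1-\alpha+u/(1-u)$. Comparison with the exponential law of rate $r$ gives $G'/G<1/r=(1-u)/(1-\alpha+\alpha u)$. Therefore

$$\alpha\mapsto H_\alpha\Big(\frac1\alpha+\frac u{1-\alpha}\Big)\quad\text{is strictly decreasing on }(0,1). \tag{7.4}$$

Next,

$$\frac d{d\alpha}\log N_\alpha^{1/(p-1)}=-\frac\zeta\alpha+\frac{1-\zeta}{1-\alpha},\qquad\zeta=\Big(1+u\Big(\frac\alpha{1-\alpha}\Big)^{p-1}\Big)^{-1}.$$

For $\alpha\ge1/2$, this derivative is at most its value for $p=2$. Together with (7.4), this shows that

$$\alpha\mapsto N_\alpha H_\alpha^{p-1}\quad\text{is strictly decreasing on }[1/2,1). \tag{7.5}$$

*Step 2: the pairs $(1,u)$.* Let $\Phi(\alpha,u)=(1-u)^pH_\alpha^{1-p}-K_p^pN_\gamma$. For each $u$, some $\alpha\in[1/2,\gamma]$ has $\Phi(\alpha,u)\le0$. Indeed, if $\alpha^*\le\gamma$, take $\alpha=\alpha^*$ and use (7.3). Otherwise take $\alpha=\gamma$, and use (7.5) and (7.3) with $\gamma'=\alpha^*$.

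The continuous function $\Phi$ is convex in $\alpha$. To see that it is concave in $u$, use the integral formula for a fractional power, which gives

$$h(u):=\frac{H_\alpha}{(1-u)^2}=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{s^{1-\alpha}}{(1+s)^2(u+s)}\,ds.$$

By the Cauchy–Schwarz inequality, $2h'^2\le hh''$, so $1/h$ is concave. Then $(1-u)^pH_\alpha^{1-p}=(1-u)^{2-p}(1/h)^{p-1}$ is a weighted geometric mean of concave functions, hence concave.

For a continuous convex–concave function on a product of intervals, one of them compact, the minimum and the supremum can be interchanged [18]. So a single $\alpha\in[1/2,\gamma]$ satisfies $\Phi(\alpha,u)\le0$ for all $u$.

*Step 3: the pairs $(u,1)$.* Exchanging the arguments replaces $H_\alpha,N_\gamma$ by $H_{1-\alpha},N_{1-\gamma}$. Let $\xi(s)=\log\frac{e^s+u}{1+ue^s}$. Then $\xi(0)=0$ and $\xi'(s)=(1-u^2)/(1+u^2+2u\cosh s)$, so $\xi$ is increasing and concave on $[0,\infty)$. Starting from (7.4), we get

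$$\log\frac{H_\alpha}{H_{1-\alpha}}\le\xi\Big(\log\frac\alpha{1-\alpha}\Big)\le\frac1{p-1}\,\xi\Big((p-1)\log\frac\gamma{1-\gamma}\Big)=\frac1{p-1}\log\frac{N_{1-\gamma}}{N_\gamma}.$$

Thus $N_{1-\gamma}H_{1-\alpha}^{p-1}\ge N_\gamma H_\alpha^{p-1}$, and (2.3) follows.

*Step 4: the constant $K_p^0$.* With $z=2\sqrt u/(1+u)\in(0,1)$,

$$\frac{(1-u)^p}{N_{1/2}H_{1/2}^{p-1}}=(1+z)^{p/2}(1-z)^{1-p/2}.$$

The supremum of this ratio is $(K_p^0)^p$, and for $p<2$ it is attained at $z=p-1$. By (7.5) and (7.3) with $\gamma'=\alpha^*$, the ratio is strictly less than $K_p^p$ for each $u$. This proves the remaining assertions. ∎

**7.7. Proofs of Theorems 3.1 and 3.2.** Call a triple $(\nu,\epsilon,L)$ *admissible* if $\nu$ is centered, $\epsilon\ge0$, $L>0$ and

$$\beta(\nu,\epsilon)<c_\eta e^{-(1+\eta)L}.$$

Inequality (3.2) is trivial when $\beta(\bar\nu,\epsilon)\ge c_\eta$. So we may assume that an admissible triple exists.

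For $x\in\mathbb R^n$, let $\mathcal A(x)$ be the set of numbers $a+(1+\eta)\epsilon$ such that, for some admissible $(\nu,\epsilon,L)$ and some $w\in\mathcal W(L)$,

$$\frac1n\sum_kw_k(x_k-s)_+\le\mathbb E(a+(1+\eta)X-s)_+\quad\text{for all }s,$$

where $X$ has law $\nu$. Likewise, let $\mathcal B(x)$ be the set of numbers $a-(1+\eta)\epsilon$ obtained from the condition

$$\frac1n\sum_kw_k(s-x_k)_+\le\mathbb E(s-a-(1+\eta)X)_+\quad\text{for all }s.$$

Both sets are non-empty: take $w_k=1$ and $a=\max_kx_k$ or $a=\min_kx_k$, respectively.

We claim that $\sup\mathcal B(x)\le\inf\mathcal A(x)$. Otherwise there are admissible triples $(\nu_i,\epsilon_i,L_i)$, weights $w^{(i)}\in\mathcal W(L_i)$ and numbers $a_i$ with

$$a_2-a_1>(1+\eta)(\epsilon_1+\epsilon_2)$$

to which Lemma 2.4 applies, with $Y_i=a_i+(1+\eta)X_i$ and $X_i$ of law $\nu_i$. Rescale the resulting points and laws by the map $z\mapsto z/(1+\eta)$. We obtain finitely supported laws $\rho_i\preceq\nu_i$ which satisfy (2.1) and whose means differ by more than $\epsilon_1+\epsilon_2$. By (3.1) and monotonicity, there are complementary sets $A_1,A_2$ with

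$$\rho_i^n(A_i)\le\beta(\nu_i,\epsilon_i)<c_\eta e^{-(1+\eta)L_i},\qquad i=1,2.$$

This contradicts Lemma 2.5 and proves the claim.

Define $M(x)=\inf\mathcal A(x)$, which is finite by the claim. The set $\mathcal A(x)$ is unchanged by permutations of $x$, moves with translations, and shrinks when a coordinate increases. So $M$ is a location statistic.

Let $\nu$ be $\bar\nu$ shifted to have mean zero. Monotonicity gives $\beta(\nu,\epsilon)=\beta(\bar\nu,\epsilon)$. If $(\nu,\epsilon,L)$ is admissible, apply Lemma 2.3 to $T$ and to $-T$, which is also WOD with coefficient $g$. Outside an event of probability at most $C_\eta ge^{-(1-\eta)L}$,

$$\mu+(1+\eta)\epsilon\in\mathcal A(T),\qquad\mu-(1+\eta)\epsilon\in\mathcal B(T),$$

and hence $|M(T)-\mu|\le(1+\eta)\epsilon$. Let $L$ increase to the supremum of its admissible values. The probability bound becomes $C_\eta g\,\beta(\bar\nu,\epsilon)^{(1-\eta)/(1+\eta)}$. Running the construction with $\eta/2$ in place of $\eta$ proves Theorem 3.1.

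For Theorem 3.2, take $A=\{\hat\mu>m(\rho_1)+\epsilon_1\}$ in (3.1). ∎

**7.8. Proof of Remark 3.1.** Let $\nu_r$ be the law of $2J+B$, where $J$ is uniform on $\{1,\dots,4n^2\}$ and $B$ is an independent Bernoulli variable with parameter $r\in\{1/4,3/4\}$. For i.i.d. data, the majority parity identifies the mean with error probability at most $e^{-n/8}$. So the bound equal to $e^{-n/8}$ for these two laws, and to $1$ for all others, is achieved under independence.

Now let $T_k=2J_k+B_k$ with independent $J_k$. Use one common bit for all $k$ with $n<J_k\le4n^2-n$, and independent bits for the other $k$. If an event $\{T_k>s_k\}$ or $\{T_k\le s_k\}$ depends on the common bit, enlarge it to the smallest event depending on $J_k$ alone. This multiplies its probability by at most $1+1/n$, and the resulting $n$ events are independent. Hence $T$ is WOD with $g=e$.

With probability at least $1/2$, all coordinates use the common bit. The two laws of $T$ therefore share mass at least $1/4$, while their marginal means differ by $1/2$. Under one of them, any statistic errs by at least $1/4$ with probability at least $1/8$. This contradicts (3.2) for large $n$. ∎

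**7.9. Proofs of Theorem 3.3 and Remark 3.2.** (a) Let $\rho_1,\rho_2$ be finitely supported, with $\Delta=m(\rho_2)-m(\rho_1)>0$. Let $z$ be the midpoint of the two means. Put $r_i=\sigma_p(\rho_i)+\Delta/2$, so that $\int|x-z|^p\,d\rho_i\le r_i^p$.

Apply (2.3) with $\gamma=r_1/(r_1+r_2)$ to the masses $\rho_1(x),\rho_2(x)$. Since $N_\gamma(r_1^p,r_2^p)=(r_1+r_2)^p$, Hölder's inequality gives

$$\Delta\le\sum_x|x-z|\,|\rho_1(x)-\rho_2(x)|\le K_p\big(\sigma_p(\rho_1)+\sigma_p(\rho_2)+\Delta\big)H^{1/q}, \tag{7.6}$$

where $H=1-\sum_x\rho_1(x)^\alpha\rho_2(x)^{1-\alpha}$. The two errors of the likelihood ratio test add up to

$$\sum_{x\in\mathbb R^n}\min\{\rho_1^n(x),\rho_2^n(x)\}\le(1-H)^n\le e^{-nH}. \tag{7.7}$$

Choose $\eta<1/2$ with $(1+\eta)(1+2\eta)^{1/q}K_p<K$. Put

$$L'=(1+2\eta)L,\qquad\kappa=K_p(L'/n)^{1/q},\qquad r(\nu)=\frac{\kappa\,\sigma_p(\nu)}{1-\kappa}.$$

Here $\kappa$ is as small as we wish if $L_0$ is large. Let $\beta(\nu,\epsilon)=e^{-L'}$ for $\epsilon\ge r(\nu)$, and $\beta(\nu,\epsilon)=1$ otherwise. This bound is monotone.

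If $\epsilon_i<r(\rho_i)$ for some $i$, then $A=\mathbb R^n$ or $A=\emptyset$ satisfies (3.1). Otherwise $\Delta>\kappa(\sigma_p(\rho_1)+\sigma_p(\rho_2)+\Delta)$. Then (7.6) gives $nH>L'$, and (7.7) gives (3.1).

Apply Theorem 3.1 with $\epsilon=r(\bar\nu)$. For large $L_0$ we have $(1+\eta)r(\bar\nu)\le K\sigma_p(\bar\nu)(L/n)^{1/q}$ and $C_\eta e^{-(1-\eta)L'}\le e^{-L}$. This proves (3.3).

(b) Choose $u$ and $\eta$ such that, with $c=c(u)$ and $\chi=\chi(u)$,

$$K(1+2\eta)^{1/q}(1+u^{1/p})\chi^{1/q}<1-u. \tag{7.8}$$

Put $j=\lfloor cL/((1+2\eta)\chi)\rfloor$ and $a=j/c$. Below, $o(1)$ refers to $L_0\to\infty$, uniformly for $L_0\le L\le n/L_0$. We have $a/n=o(1)$ and $L=(1+o(1))(1+2\eta)a\chi$.

Let $\rho_i$ be the Bernoulli law with parameter $b_i/n$, where $b_1=ua$ and $b_2=a$. Let $y$ consist of $j$ ones and $n-j$ zeros. Then (2.1) holds with equality for the weights $b_i/j$ on the ones and $(n-b_i)/(n-j)$ on the zeros. Moreover,

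$$-\sum_k\log w_k^{(i)}\le j\log\frac j{b_i}+b_i-j+\frac{(b_i-j)^2}{n-b_i}=(1+o(1))\,a\chi$$

for both $i$, because $c\log(1/u)=1-u$.

Let $\epsilon_i=K\sigma_p(\rho_i)(L/n)^{1/q}$. Since $\sigma_p(\rho_i)=(1+o(1))(b_i/n)^{1/p}$, (7.8) gives

$$\epsilon_1+\epsilon_2<(1-u)a/n=m(\rho_2)-m(\rho_1).$$

For any statistic $M$, the sets $\{|M-m(\rho_i)|>\epsilon_i\}$ therefore cover $\mathbb R^n$. By Lemma 2.5, one of them has $\rho_i^n$-probability at least

$$c_\eta\exp\Big\{-(1+o(1))\frac{1+\eta}{1+2\eta}L\Big\},$$

which exceeds $e^{-L}$ for large $L_0$.

(c) If $\sigma_p(\rho_i)\le\sigma$ for both $i$, take $r_1=r_2=\sigma+\Delta/2$ and $\alpha=\gamma=1/2$. Then (7.6) becomes

$$\Delta\le K_p^0(2\sigma+\Delta)H^{1/q}. \tag{7.9}$$

Repeat (a) with $K_p^0$ in place of $K_p$, setting $r(\nu)=\kappa\sigma/(1-\kappa)$ if $\sigma_p(\nu)\le\sigma$ and $r(\nu)=\infty$ otherwise.

Finally, (7.7), (7.9) and $\Delta>\max(\epsilon_1,\epsilon_2)$ give the two-point condition for the bound in Remark 3.2. If one of the laws violates the moment bound, a constant test suffices. ∎

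**7.10. Proofs of Theorems 4.1 and 5.1.** Write $P_k=P_{n,k}(t)$ and $\|P\|_p=(\sum_kP_k^p)^{1/p}\ge n^{-1/q}$. Put $a_\pm=\mathbb ER_n(t)\pm K\sigma v_n$. For each choice of sign, the variables

$$T_k^\pm=nP_k(Z_{n,k}-a_\pm)$$

are non-decreasing functions of the errors, so they are WOD with coefficient $g(n)$. Their average law $\bar\nu^\pm$ has mean $\mp K\sigma v_n$.

If $P_k>0$, then $|R(t_{n,k})-a_\pm|\le2\omega_n+K\sigma v_n$. By Minkowski's inequality,

$$\sigma_p(\bar\nu^\pm)\le n^{1/q}\|P\|_p\,(\sigma+2\omega_n+2K\sigma v_n).$$

The deviation in (3.3) is thus at most $K'v_n(\sigma+o(1))$, which is less than $K\sigma v_n$ for large $n$. Outside an event of probability at most $2g(n)e^{-L_n}$, we therefore have $M_n(T^+)<0<M_n(T^-)$. The function of $a$ in (4.1) is non-increasing, so $a_-\le\hat R_n(t)\le a_+$.

The almost sure assertion of Theorem 4.1 follows from the Borel–Cantelli lemma and $|\mathbb ER_n(t)-R(t)|\le\omega_n$.

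For the nearest neighbor weights, $\omega_n=\mathcal O(\theta_n/n)$, $v_n=(L_n/\theta_n)^{1/q}$ and $g(n)e^{-L_n}=n^{-2}$. Theorem 5.1 follows. ∎
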